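# Matching the Optimal Error of PCA with Outliers Using One Extra Component or a Few Extra Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Removing a few outliers can greatly improve a model computed by Principal Component Analysis (PCA). We study how to reach the smallest error that rank-$r$ PCA can attain after $k$ of $n$ points are removed. Exhaustive search examines about $n^k$ subsets. Our main result is that if the model may use one additional component, a randomized search reaches this error on every input with $k$ outliers and $O(k(r+1)^{k-1})$ PCA computations. There is no approximation factor, and the count depends on neither the number of points nor their dimension. If $(1+\delta)k$ outliers are also allowed, the count is $k\,2^{\mathrm{poly}(r/\delta)}$.

Without the additional component, we reach the same error with $(1+\delta)k$ outliers in polynomial time for fixed $r$ and $\delta$. If the optimal inliers have a relative eigenvalue gap $\gamma$, a randomized search reaches it with $k+1$ outliers and $O(kr/\gamma)^k$ PCA computations. Under standard complexity hypotheses, the dependence $r^{\Omega(k)}$ in the main result is necessary, and the gap assumption cannot be dropped even for $r=1$.

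## 1 Introduction

A low-rank model is often accurate for all but a few data items. This leads to the following problem: given $n$ points in $\mathbb R^m$, remove $k$ of them so that the rank-$r$ PCA error of the rest is minimized. We denote the minimum by $e^*$.

The problem is treated as graph search in (Shah et al. 2018) and in the Chunk-$A^*$ algorithm of (Wan and Schweitzer 2021). The optimal variant of Chunk-$A^*$ reaches $e^*$, with no worst-case guarantee better than exhaustive search. The faster variants bound their sub-optimality, but the bound need not be small.

A different line of work studies worst-case complexity. The problem can be solved exactly in time $n^{O(m^2)}$ (Fomin et al. 2019). The error $(1+\epsilon)e^*$ can be reached in time $n^{\mathrm{poly}(r/\epsilon)}$ (Dahiya et al. 2021), or by searching a coreset of size polynomial in $k,r,1/\epsilon$ (In et al. 2025). It can also be reached in polynomial time with $(1+\delta)k$ outliers and rank $O(r\epsilon^{-6}(\log(n/k)+1/\delta))$ (Bhaskara and Kumar 2018). Other algorithms make assumptions about the data. See, e.g., (Hardt and Moitra 2013; Xu, Caramanis, and Mannor 2013; Deshpande and Pratap 2020).

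A relative error guarantee may say little when $k$ is much smaller than $n$. Consider the Sift experiment in Table 3 of (Wan and Schweitzer 2021), where $n=10^6$ and $k=100$. The best and the worst reported errors differ by three parts in a million, which is the error of about three average points.

We therefore insist on the error $e^*$ itself, and measure sub-optimality by the extra components and extra outliers used to reach it. An extra component is only guaranteed to remove a fraction $1/(m-r)$ of the error, and $t$ extra outliers a fraction $t/(n-k)$. Deriving such guarantees from the approximation schemes above thus requires $\epsilon\approx1/m$ or $\epsilon\approx t/n$. The exponential part of their running time then depends on the size of the data.

### Our Approach

The lower bound used by Chunk-$A^*$ pays for each undetected outlier with one additional component. We show that it suffices to pay its *leverage*, a number between 0 and 1. At rank $r+1$ the leverages of all the points sum to $r+1$, and this gives two cases at each search node.

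- If the undetected outliers have total leverage at most 1, a single component pays for all of them, and the search can finish with one chunk.
- Otherwise, a point drawn by leverage is an outlier with probability more than $1/(r+1)$.

The closest algorithm we know is that of (Xu, Caramanis, and Mannor 2013). It removes random points according to their unnormalized projections on the current components, and is analyzed in a statistical model. The way we count successful draws follows randomized branching algorithms (Becker, Bar-Yehuda, and Geiger 2000; Kulik and Shachnai 2020).

### Our Results

Table 1 lists the results that hold for every input.

| | $k$ outliers | $(1+\delta)k$ outliers |
|---|---|---|
| rank $r$ | $n^{O(k)}$ (exhaustive search) | $n^{O(r^6/\delta^2)}$ (Theorem 4) |
| rank $r+1$ | $O(k(r+1)^{k-1})$ (Theorem 1) | $k\,2^{O(r^6/\delta^4)}$ (Theorem 3) |

Table 1: Number of PCA computations sufficient to reach error at most $e^*$, for $0<\delta\le1$. The algorithms in the second row are randomized and succeed with constant probability.

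We also prove the following.

- At rank $r$, one extra outlier and $O(kr/\gamma)^k$ PCA computations suffice with constant probability, if the optimal inliers have a relative eigenvalue gap $\gamma$ (Theorem 2).
- Without a gap, $o(k)$ extra outliers do not allow time $f(k)$ times a polynomial, even at rank 1, unless FPT = W[1] (Theorem 5).
- Both exponents in the first column are optimal up to a constant factor under the Exponential Time Hypothesis (ETH) (Theorem 5).

The upper bounds treat eigendecomposition as an exact operation.

### Paper Organization

Section 2 gives the notation. Section 3 describes the search and the inequality behind it. Section 4 analyzes two variants, and Section 5 removes the exponential dependence on $k$. Lower bounds are proved in Section 6.

## 2 The PCA Error and Its Trimmed Form

Let $X=(x_1\dots x_n)$ be the $m\times n$ data matrix. For $A\subseteq[n]$ put $G(A)=\sum_{i\in A}x_ix_i^T$. Let $\mathcal Q_r$ be the set of orthogonal projections with an $r$-dimensional kernel. We call $\|Qx_i\|^2$ the *residual* of $x_i$ under $Q$. For a symmetric matrix $B$ with eigenvalues $\lambda_1\ge\dots\ge\lambda_m$, define

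$$\operatorname{tail}_r(B)=\sum_{j>r}\lambda_j=\min_{Q\in\mathcal Q_r}\operatorname{tr}(QB).$$

The PCA error with outliers $S$ is $E(S,r)=\operatorname{tail}_r(G([n]\setminus S))$. The minimum formula gives

$$E(S,r)-\|x_i\|^2\le E(S\cup\{i\},r)\le E(S,r).\tag{1}$$

Fix an optimal set $S_*$ of size $k$, so that $e^*=E(S_*,r)$. Let $J=[n]\setminus S_*$ be its inliers. Let $\lambda_j^*$ be the eigenvalues of $G(J)$, and let $Q_*\in\mathcal Q_r$ attain $e^*$. We assume $r,k\ge1$. We also assume that all ranks are at most $m$ and all budgets are below $n$, which can be arranged by padding with zeros.

**Definition.** A set $S$ is an *$(R,K)$-solution* if $|S|\le K$ and $E(S,R)\le e^*$.

For a real number $a\ge0$, the trimmed error is

$$\operatorname{trim}(A,a,Q)=\min\Big\{\sum_{i\in A}w_i\|Qx_i\|^2:\ w\in[0,1]^A,\ \sum_{i\in A}(1-w_i)\le a\Big\}.$$

For integer $a$ the minimum is attained by dropping the $a$ largest residuals. Hence, if $Q\in\mathcal Q_R$ and $\operatorname{trim}([n],K,Q)\le e^*$, the $K$ points with the largest residuals form an $(R,K)$-solution.

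## 3 The Leverage Search Algorithm

Let $B\succeq0$ have eigenpairs $(\lambda_j,v_j)$, and put $\lambda_{m+1}=0$. Its *rank-$R$ residual projection* is the $Q\in\mathcal Q_R$ whose kernel is spanned by $v_1,\dots,v_R$. If $\lambda_R>0$, the *rank-$R$ leverage* of $x_i$ is

$$\ell_i=x_i^TWx_i,\qquad W=\sum_{j\le R}v_jv_j^T/\lambda_j .$$

The matrix $W^{1/2}BW^{1/2}$ is a projection of rank $R$. Thus, if $G(A)\preceq B$, the leverages in $A$ are each at most 1 and sum to at most $R$. The sum equals $R$ if $G(A)=B$.

### The Subset Graph

The nodes are subsets of points, and an edge adds one point. Algorithm 1 follows a random path from the empty set. At each node it evaluates the chunk of the $K$ largest residuals.

**Algorithm 1: Leverage search.** The input is $X$, a rank $R$, and a budget $K$. Start with $S=\emptyset$ and repeat:

1. Compute the rank-$R$ residual projection $Q$ of $B=G([n]\setminus S)$.
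2. Record $Q$ with the value $\operatorname{trim}([n],K,Q)$.
3. Stop if $|S|=K$ or $\lambda_R=0$.
4. Draw $i\notin S$ with probability $\ell_i/R$ and add it to $S$.

Return the $K$ points with the largest residuals under the recorded $Q$ of smallest value.

A run makes at most $K+1$ PCA computations. If it succeeds with probability $p$, the best of $O(1/p)$ runs succeeds with constant probability.

### The Filter Function

**Lemma 1.** Let $B\succeq0$ have $\lambda_R>0$, with rank-$R$ residual projection $Q$ and leverages $\ell_i$. Suppose $D=G(A)\preceq B$, $r\le R$, and $\lambda_{R+1}\le\mu\le\lambda_R$. Then

$$\operatorname{tr}(Q(B-D))\le\operatorname{tail}_r(B-D)+\mu\Big(\sum_{i\in A}\ell_i-(R-r)\Big).$$

**Proof:** Put $M=(Q+\mu W)^{1/2}$ and $C=M(B-D)M$. Since $\mu\le\lambda_R$, we have $\|M\|\le1$. As $B-D\succeq0$, each eigenvalue of $C$ is at most the corresponding eigenvalue of $B-D$.

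The eigenvalues of $MBM$ are $\mu$, repeated $R$ times, and $\lambda_{R+1},\dots,\lambda_m$. Hence $C\preceq MBM\preceq\mu I$. Therefore

$$\operatorname{tail}_r(B-D)\ge\operatorname{tail}_r(C)\ge\operatorname{tr}C-r\mu=\operatorname{tr}(Q(B-D))+\mu\Big(R-\sum_{i\in A}\ell_i\Big)-r\mu.\qquad\blacksquare$$

At a node $S$, for any $A$ disjoint from $S$, the lemma reads

$$E(S\cup A,r)\ge E(S,R)+\mu(R-r)-\sum_{i\in A}\big(\|Qx_i\|^2+\mu\ell_i\big).$$

Taking the $k-|S|$ largest summands gives a lower-bound filter for $A^*$. Each summand equals $\|Mx_i\|^2\le\mu$. So for $R=r+k-|S|$, this filter is at least the filter $E(S,r+k-|S|)$ of (Wan and Schweitzer 2021).

## 4 Two Variants of the Algorithm

**Theorem 1. (Extra components)** Let $1\le q\le k$ and $t\ge0$ be integers. With $R=r+q$ and $K=k+t$, Algorithm 1 returns an $(R,K)$-solution with probability at least

$$\Pr\Big[\operatorname{Binomial}\Big(k+t-q,\ \frac r{r+q}\Big)\le t\Big].$$

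In particular, with $q=1$ and $t=0$ it returns $k$ outliers with $E(S,r+1)\le e^*$ with probability at least $(r+1)^{-(k-1)}$.

The *exact-rank variant* uses $R=r+1$ in Steps 3 and 4, and makes two changes. It records the rank-$r$ residual projection of $B$. With probability $1/2$, it replaces the draw in Step 4 by the point outside $S$ with the largest residual under that projection, breaking ties by index.

**Theorem 2. (Exact rank)** The exact-rank variant has the following properties.

a. Let $K=k$ and $0<\epsilon\le1$. With probability at least $\big(\frac{\epsilon}{4(r+1)}\big)^k$, its output satisfies $E(S,r)\le e^*+\epsilon\lambda^*_{r+1}$.

b. Let $K=k+1$, and suppose $\lambda^*_{r+1}\le(1-\gamma)\lambda^*_r$ with $0<\gamma\le1$. With probability at least $\big(\frac{\gamma}{4(k+1)(r+1)}\big)^k$, its output is an $(r,k+1)$-solution.

The loss in part a is a fraction of one discarded eigenvalue. A relative error guarantee loses that fraction of their sum.

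### Proof of Theorems

**Lemma 2.** In the setting of Lemma 1 with $R=r$, suppose $\lambda_{r+1}\le(1-g)\lambda_r$ and $\sum_{i\in A}\ell_i\le\eta<g$. Then

$$\operatorname{tr}(Q(B-D))\le\operatorname{tail}_r(B-D)+\frac{\eta}{g-\eta}\operatorname{tr}(QD).$$

**Proof:** Take any $Q'\in\mathcal Q_r$. Put $q_j=\|Q'v_j\|^2$, $z=(\sum_{j\le r}\lambda_jq_j)^{1/2}$, and $e=\operatorname{tr}(QD)$. Since $q_j\in[0,1]$ and $\sum_jq_j=m-r$,

$$\operatorname{tr}((Q'-Q)B)=\sum_{j\le r}(\lambda_j-\lambda_{r+1})q_j+\sum_{j>r}(\lambda_{r+1}-\lambda_j)(1-q_j)\ge gz^2 .$$

Write $x_i=Qx_i+\sum_{j\le r}(v_j^Tx_i)v_j$. By Cauchy–Schwarz, $\|Q'x_i\|\le\|Qx_i\|+\sqrt{\ell_i}\,z$. It follows that $\operatorname{tr}(Q'D)\le(\sqrt e+\sqrt\eta\,z)^2$. Thus

$$\operatorname{tr}((Q'-Q)(B-D))\ge(g-\eta)z^2-2\sqrt{e\eta}\,z\ge-\frac{\eta e}{g-\eta}.$$

Minimizing over $Q'$ proves the claim. ■

**Proof of Theorem 1:** Call a node $S$ *settled* if $\lambda_R=0$ or $\sum_{i\in S_*\setminus S}\ell_i\le q$.

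Suppose $S$ is settled and $|S\setminus S_*|\le t$. If $\lambda_R=0$, the recorded value is zero. Otherwise apply Lemma 1 with $A=S_*\setminus S$. Since $|S\cup S_*|\le K$,

$$\operatorname{trim}([n],K,Q)\le\operatorname{tr}(Q(B-D))\le E(S\cup S_*,r)\le e^* .$$

It remains to bound the probability of reaching such a node. A draw at an unsettled node misses $S_*$ with probability less than $r/R$. Put $N=k+t-q$. Couple the run with $N$ independent trials, each failing with probability $r/R$, so that before the first settled node a draw misses only if its trial fails.

Suppose at most $t$ trials fail. If no node of depth less than $N$ is settled, the node of depth $N$ contains at least $k-q$ points of $S_*$. That node is settled, because each leverage is at most 1. So the run reaches a settled node, and the first such node has at most $t$ misses. ■

For $q=1$ and $t=0$ there is also a deterministic search. An unsettled $S\subseteq S_*$ has a point of $S_*\setminus S$ with $\ell_i>1/k$, and fewer than $k(r+1)$ points outside $S$ have such leverage. It suffices to expand these children, to depth $k-1$.

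**Proof of Theorem 2:** Take $\eta=\epsilon/2$ in part a and $\eta=\gamma/(2k+2)$ in part b. Consider a node $S\subseteq S_*$. Put $A=S_*\setminus S$ and $D=G(A)$, so that $B-D=G(J)$. Let $Q$ be the recorded projection, and let $p$ be the point outside $S$ with the largest residual.

Call the node settled if $\lambda_{r+1}=0$, or if $p\notin A$ and the rank-$(r+1)$ leverages of $A$ sum to at most $\eta$. From an unsettled node, the next node is a subset of $S_*$ with probability at least $\eta/(2r+2)$. The node $S_*$ is settled. So a settled subset of $S_*$ is reached with probability at least $(\eta/(2r+2))^k$, which is the stated bound in each part.

Consider such a node. If $\lambda_{r+1}=0$, its value is zero. Otherwise, every $v$ in the span of $v_1,\dots,v_{r+1}$ satisfies $(v^Tx_i)^2\le\ell_i\,v^TBv$, and hence $v^T(B-D)v\ge(1-\eta)v^TBv$. By Courant–Fischer,

$$\lambda_{r+1}\le\lambda^*_{r+1}/(1-\eta).\tag{2}$$

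The rank-$r$ leverages of $A$ also sum to at most $\eta$.

For part a, apply Lemma 1 with $R=r$ and $\mu=\lambda_{r+1}$. The recorded value is at most

$$\operatorname{tr}(QG(J))\le e^*+\eta\lambda_{r+1}\le e^*+\epsilon\lambda^*_{r+1}.$$

For part b, inequality (2), $\lambda_r^*\le\lambda_r$, and $1-\gamma\le(1-\gamma/2)^2$ give $\lambda_{r+1}\le(1-\gamma/2)\lambda_r$. Apply Lemma 2 with $g=\gamma/2$, so that $\eta/(g-\eta)=1/k$:

$$\operatorname{tr}(QG(J))\le e^*+\operatorname{tr}(QD)/k\le e^*+\|Qx_p\|^2 .$$

Since $p\in J$, dropping $S_*\cup\{p\}$ shows that $\operatorname{trim}([n],k+1,Q)\le e^*$. ■

## 5 Handling Many Outliers

In this section $0<\delta\le1$, $t=\lfloor\delta k\rfloor$, and $K=k+t$.

**Theorem 3. (Chunked variant)** There is a randomized algorithm that makes $O(rk)$ PCA computations and returns an $(r+1,K)$-solution with probability $2^{-O(r^6/\delta^4)}$.

**Theorem 4. (Exact rank without a gap)** An $(r,K)$-solution can be computed deterministically in time $n^{O(r^6/\delta^2)}\mathrm{poly}(m)$.

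### The Chunks

A long run of Algorithm 1 is likely to reach a settled node, but it removes many inliers on the way. We compensate by grouping the removed points into chunks, and putting back a small guessed summary of the inliers of each chunk.

Let $C$ be a chunk of $c$ points. A *random sketch* of $C$ is obtained by drawing $s$ points uniformly with replacement and keeping each draw with probability $1/2$. The sketch is $\hat G=(c/s)\sum x_ix_i^T$, summed over the kept draws.

**Algorithm 2: Leverage search with chunks.** Set $R=r+1$, $U=[n]$, $C=\emptyset$, and $\Sigma=0$. Repeat $2Rk$ times:

1. Compute the rank-$R$ residual projection $Q$ of $B=G(U)+\Sigma$. Record it with the value $\operatorname{trim}([n],K,Q)$.
2. Stop if $\lambda_R=0$ or all leverages in $U$ are zero.
3. Draw $i\in U$ with probability proportional to $\ell_i$, and move it from $U$ to $C$.
4. If $|C|=c$, add a random sketch of $C$ to $\Sigma$ and set $C=\emptyset$.

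The output is chosen as in Algorithm 1.

### Proof of Theorems

The next lemma is a simple form of ridge leverage sampling (Cohen, Musco, and Musco 2017). We include a proof of the version we need.

**Lemma 3.** Let $B=\sum_iy_iy_i^T$ and $\xi>0$. Put $\rho=(\operatorname{tail}_R(B)+\xi)/R$ and $\tau_i=y_i^T(B+\rho I)^{-1}y_i$. Then $\tau_i\le1$ and $\sum_i\tau_i\le2R$.

Draw $s$ indices independently from a distribution $p$ that is positive wherever $y_i\ne0$. Let $\hat B$ be the average of $y_iy_i^T/p_i$ over the draws, and put $\omega=\frac1s\sum_{y_i\neq0}\tau_i^2/p_i$. With probability at least $3/4$,

$$|\operatorname{tr}(Q(\hat B-B))|\le24\sqrt\omega\,(\operatorname{tr}(QB)+\xi)\quad\text{for all }Q\in\mathcal Q_R.$$

**Proof:** We have $\tau_i\le1$ because $y_iy_i^T\preceq B$. Also $\sum_i\tau_i=\sum_j\lambda_j/(\lambda_j+\rho)\le R+\operatorname{tail}_R(B)/\rho\le2R$.

Let $Q_0$ be the rank-$R$ residual projection of $B$, and define

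$$\Delta=(B+\rho I)^{-1/2}(\hat B-B)(B+\rho I)^{-1/2},\qquad Z=\frac{\operatorname{tr}(Q_0(\hat B-B))}{R\rho}.$$

By independence, $\mathbb E\|\Delta\|_F^2\le\omega$. Since $\|Q_0y_i\|^2\le(\lambda_{R+1}+\rho)\tau_i\le2R\rho\tau_i$, also $\mathbb EZ^2\le4\omega$.

Given $Q$, let $Q'$ be the orthogonal projection with kernel $\ker Q+\ker Q_0$. Then $Q=Q_0+(Q-Q')-(Q_0-Q')$. Each of the two differences is a projection $\Pi$ of rank at most $R$ with $\operatorname{tr}(\Pi B)\le\operatorname{tr}(QB)$. As $R\rho\le\operatorname{tr}(QB)+\xi$,

$$|\operatorname{tr}(\Pi(\hat B-B))|\le\|\Delta\|(\operatorname{tr}(\Pi B)+R\rho)\le2\|\Delta\|(\operatorname{tr}(QB)+\xi).$$

So for every $Q$ the error is at most $(|Z|+4\|\Delta\|)(\operatorname{tr}(QB)+\xi)$. The first factor has expectation at most $6\sqrt\omega$, and Markov's inequality completes the proof. ■

The reweighting in the next proof follows an idea of (Cohen et al. 2015). It is used only in the analysis.

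**Lemma 4.** Let $c=ab$ for positive integers $a,b$, and let $s=2304R^2b^3$. Let $C$ be a chunk and $A=C\cap J$. With probability at least $2^{-s-1}$, a random sketch $\hat G$ of $C$ is *good*, meaning that

$$\operatorname{tr}(Q_*\hat G)\le\operatorname{tr}(Q_*G(A)),\qquad\operatorname{tr}(Q\hat G)\ge\operatorname{trim}(A,3a,Q)\ \text{ for all }Q\in\mathcal Q_R.\tag{3}$$

**Proof:** If $|A|\le a$, keeping no draw gives a good sketch. Otherwise let $A'$ be $A$ without its $a$ largest residuals under $Q_*$. Whatever the draws are, with probability $2^{-s}$ the kept draws are exactly those in $A'$. Let $\hat G$ be the matrix obtained by keeping exactly those draws. It suffices to show that each inequality in (3) fails for it with probability at most $1/4$.

Let $\theta$ be the largest residual in $A'$ under $Q_*$. If $\theta=0$, the first inequality is immediate. Otherwise $\operatorname{tr}(Q_*\hat G)$ has mean at most $\operatorname{tr}(Q_*G(A))-a\theta$ and variance at most $c^2\theta^2/s$. By Chebyshev's inequality, the failure probability is at most $b^2/s\le1/4$.

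For the second inequality, fix $\xi>0$ and put $u=2R/a$. For $w\in[0,1]^{A'}$ let $B_w=\sum_{i\in A'}w_ix_ix_i^T$ and $\rho_w=(\operatorname{tail}_R(B_w)+\xi)/R$. The map

$$w_i\mapsto\frac{u}{\max\{u,\ x_i^T(B_w+\rho_wI)^{-1}x_i\}}$$

is continuous on the cube, so it has a fixed point $w$ by Brouwer's theorem.

Set $y_i=\sqrt{w_i}\,x_i$ on $A'$ and $y_i=0$ on $C\setminus A'$. The scores in Lemma 3 satisfy $\tau_i\le u$, with equality whenever $w_i<1$. Thus at most $2R/u=a$ of the weights are below 1. For uniform sampling, $\omega\le2Rcu/s=4R^2b/s$, so $24\sqrt\omega\le1/b$.

Since $w_i\le1$, we have $\hat G\succeq\hat B$. So with probability at least $3/4$, all $Q\in\mathcal Q_R$ satisfy

$$\operatorname{tr}(Q\hat G)\ge(1-1/b)\operatorname{tr}(QB_w)-\xi\ge\operatorname{trim}(A,3a,Q)-\xi .$$

The last step holds because the weight missing from $A$ is at most $a+a+c/b=3a$. Neither $\hat G$ nor the trimmed error depends on $\xi$, so we may let $\xi$ decrease to zero. ■

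**Lemma 5.** For any set $A$ one can find, in time $n^{O(r)}\mathrm{poly}(m)$, a subset $Z$ of at most $r+1$ points such that

$$\|Qx_i\|^2\le4(r+1)^2\max_{j\in Z}\|Qx_j\|^2\quad\text{for all }i\in A,\ Q\in\mathcal Q_r .$$

Here an empty maximum is zero.

**Proof:** Let $d=\min(r+1,\operatorname{rank}G(A))$, and choose $d$ points of $A$ that span the largest volume. Let $h_j$ be the distance of $x_j$ from the span of the other points of $Z$. Write $x_i=\sum_{j\in Z}c_jx_j+y$ with $y$ orthogonal to these points. Replacing $x_j$ by $x_i$ cannot increase the volume, so $c_j^2h_j^2+\|y\|^2\le h_j^2$. Thus $|c_j|\le1$ and $\|y\|\le\min_jh_j$.

Put $M=\max_{j\in Z}\|Qx_j\|$. If $d\le r$, then $y=0$. If $d=r+1$, the vectors $(I-Q)x_j$ have a linear dependence with coefficients $c'_j$, normalized so that $\max_j|c'_j|=|c'_l|=1$. Then

$$\|y\|\le h_l\le\Big\|\sum_jc_j'x_j\Big\|=\Big\|\sum_jc_j'Qx_j\Big\|\le(r+1)M.$$

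In both cases $\|Qx_i\|\le2(r+1)M$. ■

**Proof of Theorem 3:** Put $b=\lceil24R/\delta\rceil$. If $t<2b$, then $k=O(r/\delta^2)$ and Theorem 1 suffices. Otherwise run Algorithm 2 with $a=\lfloor t/(2b)\rfloor$, $c=ab$, and $s$ as in Lemma 4. Then $t\ge\delta k/2$ and $t/4\le c\le t/2$. The number of sketches is at most $h=2Rk/c\le16R/\delta$.

Call an iteration settled if $\lambda_R=0$ or $\sum_{i\in S_*\cap U}\ell_i\le1$. Consider a settled iteration at which all earlier sketches are good. Put $D=G(S_*\cap U)$, so that $B-D=G(J\cap U)+\Sigma$. Then

$$\operatorname{tr}(Q(B-D))\le\operatorname{tail}_r(B-D)\le\operatorname{tr}(Q_*(B-D))\le e^* .$$

The first step is Lemma 1, and is trivial if $\lambda_R=0$. The last step uses the first inequality in (3).

By the second inequality in (3), the left side is at least $\operatorname{trim}([n],k+c+3ah,Q)$. Here we give weight zero to $S_*$ and to the unfinished chunk, and lose at most $3a$ further weight in each finished chunk. Since $3ah=6Rk/b\le\delta k/4\le t/2$, we have $k+c+3ah\le K$. The recorded value is therefore at most $e^*$.

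To bound the probability, consider an ideal run in which each sketch is drawn conditioned on being good. The run stops early only at a settled iteration. Each unsettled iteration removes a point of $S_*$ with probability more than $1/R$, and this can happen at most $k$ times. So the expected number of unsettled iterations is at most $Rk$. By Markov's inequality, the ideal run has a settled iteration with probability at least $1/2$.

By Lemma 4, each trajectory of the ideal run has probability in the real run at least $2^{-(s+1)h}$ times its ideal probability. Finally, $(s+1)h=O(r^6/\delta^4)$. ■

**Proof of Theorem 4:** If $t=0$, then $k<1/\delta$ and we use exhaustive search. Otherwise $t\ge\delta k/2$.

Apply Lemma 5 $2k$ times, each time to the points not yet chosen. This is the peeling technique of (Agarwal, Har-Peled, and Yu 2008). Let $H$ be the union of the $2k$ layers. With $A_1=J\cap H$ and $A_2=S_*\setminus H$,

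$$G(J)=G([n]\setminus H)+G(A_1)-G(A_2).$$

Let $\phi(Q)$ be the sum of the $k$ largest residuals in $J$, or of all of them if $|J|<k$. At least $k$ layers avoid $S_*$, so every $i\notin H$ satisfies $k\|Qx_i\|^2\le4(r+1)^2\phi(Q)$. Together with $|H|\le2k(r+1)$, this gives, for all $Q\in\mathcal Q_r$,

$$\operatorname{tr}(QG(A_1))\le2(r+1)\phi(Q),\qquad\operatorname{tr}(QG(A_2))\le4(r+1)^2\phi(Q).\tag{4}$$

Put $\epsilon=t/(20(r+1)^2k)$ and $s=\lceil3456r^2/\epsilon^2\rceil=O(r^6/\delta^2)$. Let $\mathcal F$ consist of zero and of all matrices $\frac Ns\sum_{j=1}^sx_{i_j}x_{i_j}^T/n_j$, where $i_j,n_j\in[n]$ and $N\in[3rn]$. We claim that for every $A$ some $\hat G\in\mathcal F$ satisfies

$$|\operatorname{tr}(Q(\hat G-G(A)))|\le\epsilon\operatorname{tr}(QG(A))\quad\text{for all }Q\in\mathcal Q_r.\tag{5}$$

This is clear if $G(A)=0$. Otherwise apply Lemma 3 to $A$ with $R=r$ and $p_i=\lceil n\tau_i\rceil/N$, where $N=\sum_i\lceil n\tau_i\rceil\le3rn$. Then $\omega\le6r^2/s$. So for each $\xi>0$, some member of $\mathcal F$ satisfies (5) up to an additional $\epsilon\xi$. Since $\mathcal F$ is finite, one member satisfies (5).

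The algorithm tries all pairs $\hat G_1,\hat G_2\in\mathcal F$. For each pair it forms the symmetric matrix

$$\hat B=G([n]\setminus H)+\frac{\hat G_1}{1+\epsilon}-\frac{\hat G_2}{1-\epsilon}$$

and finds a minimizer $\hat Q\in\mathcal Q_r$ of $\operatorname{tr}(Q\hat B)$. It keeps the minimizer with the smallest $\operatorname{trim}([n],K,\hat Q)$.

Consider the pair satisfying (5) for $A_1$ and $A_2$. By (4), all $Q\in\mathcal Q_r$ satisfy

$$0\le\operatorname{tr}(Q(G(J)-\hat B))\le2\epsilon\operatorname{tr}(QG(A_1))+4\epsilon\operatorname{tr}(QG(A_2))\le\frac tk\phi(Q).$$

The right side is at most the sum of the $t$ largest residuals in $J$. Hence

$$\operatorname{trim}([n],K,\hat Q)\le\operatorname{tr}(\hat Q\hat B)\le\operatorname{tr}(Q_*\hat B)\le\operatorname{tr}(Q_*G(J))=e^*.\qquad\blacksquare$$

## 6 Lower Bounds on the Running Time

In this section the input is rational, $|X|$ is its bit length, and $f$ is any computable function. For randomized algorithms the hypotheses are taken in their randomized forms.

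**Theorem 5. (Limits of the search)**

a. Under ETH, a $(1,k)$-solution for $r=1$ cannot be found in time $f(k)|X|^{o(k)}$.

b. Let $t(k)=o(k)$ be computable. Unless FPT = W[1], a $(1,k+t(k))$-solution for $r=1$ cannot be found in time $f(k)|X|^{O(1)}$.

c. Under ETH, an $(r+1,k)$-solution cannot be found in time $f(k)\,r^{o(k)}|X|^{O(1)}$.

d. There is a constant $r$ for which finding an $(r+1,k)$-solution is NP-hard.

Part a, with $\delta=1/(k+1)$, also shows that the exponent in Theorem 4 cannot be $o(1/\delta)$ under ETH. We use three known facts.

- Deciding whether a graph has a $\kappa$-clique is W[1]-hard (Downey and Fellows 1995). Under ETH it cannot be done in time $f(\kappa)\,\mathrm{size}^{o(\kappa)}$ (Chen et al. 2006).
- The same ETH bound holds for $\kappa$-SUM, which asks whether $\kappa$ members of a set of integers sum to zero (Pătraşcu and Williams 2010).
- For some constant $c_0>0$, estimating the maximum cut of a 3-regular graph on $N$ vertices within $c_0N$ is NP-hard (Berman and Karpinski 1999).

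### Proof of Theorem 5

Let $C\prec\beta I$, and let $z\ge\beta$ be the largest eigenvalue of the block matrix below. The Schur complement gives $z=\beta+\sigma^T(zI-C)^{-1}\sigma$, and so

$$\operatorname{tail}_1\begin{pmatrix}\beta&-\sigma^T\\-\sigma&C\end{pmatrix}=\operatorname{tr}C-\sigma^T(zI-C)^{-1}\sigma.\tag{6}$$

We write $u_0,u_1,\dots$ for coordinate vectors, with $u_0$ the first coordinate.

**A construction for a and b.** Let $a_1,\dots,a_N$ be nonnegative integer vectors with $\|a_i\|^2=\nu\ge2$, and let $p\le N$. Put

$$F=\max_{|T|=p}\Big\|\sum_{i\in T}a_i\Big\|^2\le p^2\nu .$$

Take $M$ copies of each point $(1,a_i)$, and call them the main points. Set $k=Mp$, $\Gamma=8p^3\nu^2$, and $g=M\Gamma$.

Let $G_0$ be the sum of the outer products of the main points, and let $\Lambda$ be the sum of its entries. The integer matrix $\Lambda I+gu_0u_0^T-G_0$ is diagonally dominant, with nonpositive off-diagonal entries. It is therefore a sum of outer products of vectors $u_j$ and $u_j-u_l$. Add these vectors as auxiliary points. Now $G([n])=\Lambda I+gu_0u_0^T$, and $|X|$ is polynomial in $N,M,\nu$ and the dimension.

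Delete a set $S$ of at most $k$ main points, and let $\sigma$ be the sum of their vectors $a_i$. In (6) we have $C=\Lambda I-\sum_Sa_ia_i^T$ and $\Lambda+g-k\le z\le\Lambda+g$. Thus

$$\frac{\|\sigma\|^2}{g+k\nu}\le E(\emptyset,1)-E(S,1)-|S|\nu\le\frac{\|\sigma\|^2}{g-k}.$$

By convexity and nonnegativity, the maximum of $\|\sigma\|^2$ is $M^2F$, attained by deleting all copies of $p$ vectors. By (1), deleting an auxiliary point gains at most $2\le\nu$, and deleting any point gains at most $\nu+1$. Hence every $(1,k+t)$-solution $S$ satisfies

$$\frac{MF}{\Gamma+p\nu}\le E(\emptyset,1)-E(S,1)-k\nu\le\frac{MF}{\Gamma-p}+t(\nu+1).$$

Suppose $4t(\nu+1)\Gamma\le M$. After multiplication by $\Gamma/M$, the middle quantity lies in $[F-1/8,\,F+3/8]$. So the solution determines the integer $F$.

**Part a.** Given a graph on $N$ vertices, let $a_i$ be the indicator vector of the edges at vertex $i$, padded with ones in private coordinates so that $\nu=N$. Take $p=\kappa$, $M=1$, and $t=0$. Then $k=\kappa$ and the instance has polynomial size. The graph has a $\kappa$-clique exactly when $F=\kappa\nu+\kappa(\kappa-1)$.

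**Part b.** Let $\kappa\ge4$, $p=\kappa+\binom\kappa2$, and $L=p^2$. Use one vector for each vertex and each edge of the graph; if there are fewer than $p$ vectors, there is no clique. A vertex $i$ gets $Lu_i$, padded with two private ones. An edge $ij$ gets $Lu_{ij}+u_i+u_j$. Thus $\nu=L^2+2$.

For a set $T$ of $p$ vertices and edges, let $\iota(T)$ be the number of incident vertex–edge pairs in $T$. Then

$$0\le\Big\|\sum_{i\in T}a_i\Big\|^2-p\nu-2L\,\iota(T)<2L,$$

so $F$ determines $\max_T\iota(T)$.

Suppose $T$ contains $v$ vertices, and $e$ edges with both ends in $T$. Then $\iota(T)\le p-v+e$ and $e\le\min(p-v,\binom v2)$. If $v>\kappa$, this gives $\iota(T)\le2(p-v)<2\binom\kappa2$. If $v<\kappa$, it gives $\iota(T)\le p-v+\binom v2<2\binom\kappa2$. If $v=\kappa$, the value $2\binom\kappa2$ requires $e=\binom\kappa2$. So this value is attained exactly when the graph has a $\kappa$-clique.

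The numbers $p,\nu,\Gamma$ depend only on $\kappa$. Since $t(k)=o(k)$, we can compute from $\kappa$ an $M$ with $4t(Mp)(\nu+1)\Gamma\le M$. Then $k=Mp$ depends only on $\kappa$, as required.

**Part c.** Let $\alpha_1,\dots,\alpha_N$ be the distinct integers of a $\kappa$-SUM instance, with $N\ge\kappa+2$. As in (Erickson 1999), put $h_i=(1,\alpha_i,\dots,\alpha_i^{\kappa-2},\alpha_i^\kappa)^T$. The determinant of $\kappa$ such vectors is a Vandermonde determinant times the sum of their $\alpha_i$.

Form a $2\kappa\times2N$ matrix $H$. For $j\in\{2i-1,2i\}$, its column $j$ is $h_i$ stacked on $\zeta^jh_i$, with $\zeta$ chosen below. Call these two columns twins. Let the rows of $X$ be a basis of $\ker H$, and set $k=2\kappa$ and $r=m-2\le2N$. Deleting the columns $S$ from $X$ leaves rank $m-\dim\ker H_S$.

If $\kappa$ of the integers sum to zero, their $2\kappa$ columns of $H$ span at most $2\kappa-2$ dimensions. Thus $e^*=0$.

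Suppose there is no such sum, and let $|S|=2\kappa$. Laplace expansion writes $\det H_S$ as a sum, over $\kappa$-subsets $T\subset S$, of integer multiples of $\zeta^{\sum_{j\in T}j}$. A term is nonzero exactly when $T$ contains one column from each twin pair in $S$ and half of the unpaired columns. Among these terms the largest exponent is attained once, by taking the larger twins and the larger half.

So $\det H_S$ is a nonzero integer polynomial in $\zeta$. Its coefficients are at most $4^\kappa\Delta^2$ in absolute value, where $\Delta=\kappa!\max_i\|h_i\|_\infty^\kappa$. We take $\zeta=4^\kappa\Delta^2+2$, which has polynomial bit length and is not a root. Then every deletion of $k$ points leaves rank $m=r+2$.

Therefore an $(r+1,k)$-solution has zero error exactly when the $\kappa$-SUM instance has a solution.

**Part d.** Take a 3-regular graph with $N>12$ vertices and maximum cut $F$. Let $a_i$ be the row of vertex $i$ in its oriented incidence matrix. Then $\|a_i\|^2=3$ and $\sum_ia_ia_i^T\preceq6I$. By convexity, the maximum of $\|\sum_iy_ia_i\|^2$ over $y\in[-1,1]^N$ is $4F$, attained at a sign vector.

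Fix an integer $\Gamma\ge4$. A block consists of the $2N$ main points $(1,\pm a_i)$ and $(\Gamma-2)N$ copies of $u_0$. Place $r$ blocks in orthogonal subspaces and set $k=rN$.

Delete $j$ main points from a block, and let $\sigma$ be the sum of their vectors $\pm a_i$. In (6) we have $0\preceq C\preceq12I$ and $(\Gamma-2)N\le z\le\Gamma N$. The rank-one error of the block therefore decreases by $3j+\theta$, where

$$\frac{\|\sigma\|^2}{\Gamma N}\le\theta\le\frac{\|\sigma\|^2}{(\Gamma-3)N}.$$

By interlacing, the other eigenvalues of the block are at most 12. So rank-$r$ PCA uses one component in each block, and an extra component gains at most 12. By (1), deleting a copy of $u_0$ gains at most 1. Thus every $(r+1,k)$-solution $S$ satisfies

$$\frac{4rF}{\Gamma N}\le E(\emptyset,r)-E(S,r+1)-3k\le\frac{4rF}{(\Gamma-3)N}+12 .$$

This determines $F$ within $3F/(\Gamma-3)+3\Gamma N/r$. Since $F\le3N/2$, choosing first $\Gamma$ and then $r$ as large constants makes the error less than $c_0N$. ■

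## 7 Conclusions

We measured the sub-optimality of outlier detection by the resources needed to match the optimal error. One extra component reduces the search from $n^{O(k)}$ to $(r+1)^{O(k)}$ PCA computations on every input, and under ETH neither exponent can be made sublinear in $k$. One extra outlier also makes the count independent of the size of the data when there is a fixed eigenvalue gap, but not in general unless FPT = W[1]. For fixed rank, any fixed fraction of extra outliers gives polynomial time.

The exponents in Section 5 were not optimized, and we have not evaluated the algorithms experimentally. At rank one, the best exponent in Theorem 4 remains open between order $1/\delta$ and order $1/\delta^2$.
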